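# How the Cost of Reinforcement Learning Grows with the Number of Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for factored Markov decision processes (MDPs) are usually obtained by adding one learning cost per factor. We determine what $m$ unknown factors cost when each is drawn from an arbitrary finite class $\mathcal F$ of conditional distributions. For long episodes, and in the worst case over ways of connecting the factors, learning takes $m\cdot\dim_m(\mathcal F)$ episodes, up to factors logarithmic in $|\mathcal F|$, $m$ and the horizon. Here $\dim_m$ is a new combinatorial dimension that runs from the star number at $m=1$ to the eluder dimension at large $m$. Posterior sampling attains this rate for every class and every $m$.

It follows that learning costs need not add: $m$ unknown thresholds can require about $m^2$ episodes. For classes of polynomial description length, the exponent of $m$ is always $1$, $2$ or infinite. For deterministic classes, the minimax regret per factor converges exactly to the eluder dimension.

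## 1 Introduction

Consider an agent that must learn to operate a system built from many parts. Factored MDPs describe such a system through one local transition law per part [2]. Osband and Van Roy [1] bound the regret by a sum over factors, each term measuring the cost of learning one conditional probability table. Later work sharpened these bounds and supplied lower bounds for tables [3, 4, 5].

A table is a poor model of a part with many possible inputs. A machine might fail whenever an $n$-bit load exceeds its unknown capacity. Its table has $2^n$ rows, although only $n$ bits are unknown. The conclusion of [1] asks for guarantees that depend instead on the dimensionality of a known function class $\mathcal F$. For factored systems this raises two questions. Which dimension is the right one? And is the cost of the whole really the sum of the costs of its parts?

The standard candidate is the eluder dimension [6]. It gives regret bounds for model-based learning [7], including nearly horizon-free ones [8], and the related KWIK guarantees compose across factors [9]. It is necessary for logarithmic regret in contextual bandits with adversarial contexts [12]. In a fixed environment, however, it can be exponentially too large, and for bandits the smaller star number [11, 12, 13] suffices [10].

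The decision-estimation coefficient [10] gives both upper and lower bounds. These are separated by the log-cardinality of the whole model class, which here is $m\log|\mathcal F|$. They therefore cannot distinguish linear from quadratic growth in $m$.

We answer both questions with a gap that is only logarithmic in $m$. No combinatorial dimension characterizes the learnability of individual bandit problems [14], so we ask for the best guarantee that holds however the parts are connected. The answer is that **the right dimension depends on the number of factors**. A factor becomes more expensive in the company of others, because they can control the order in which its inputs become reachable. In a large enough system each factor costs its full eluder dimension, even with a fixed initial state.

As in [1], our concern is statistical, and we treat planning and posterior sampling as available operations.

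## 2 Problem formulation

An agent interacts with a finite MDP $M^*$ for $L$ episodes of length $\tau$, and $T=L\tau$. Each episode starts from a fixed, known distribution $\rho$ and produces a fully observed trajectory $\xi=(s_1,a_1,\dots,s_\tau,a_\tau,s_{\tau+1})$. Rewards are scaled so that the total reward of an episode always lies in $[0,1]$.

Let $V^M_\mu$ be the expected total reward of policy $\mu$ in $M$, and fix an optimal policy $\mu^M$ for each $M$. In episode $k$, a possibly randomized algorithm $\pi$ selects a policy $\mu_k$ using the history $H_k$ of earlier trajectories and of its own earlier choices. Its regret is

$$\mathrm{Regret}(L,\pi,M^*)=\sum_{k=1}^L\Delta_k,\qquad \Delta_k=V^{M^*}_{\mu^{M^*}}-V^{M^*}_{\mu_k}.$$

We write $u\wedge v=\min(u,v)$ and use the squared Hellinger distance $h^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. The letters $c$ and $C$ denote positive universal constants.

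## 3 Factored MDPs over a function class

A *mechanism* maps a finite input set $\mathcal X$ to distributions on a finite output set $\mathcal Y$. Let $\mathcal F$ be a finite class of at least two mechanisms. A part can also be switched off: on an extra input $\bot$, every mechanism returns the same fixed symbol.

**Definition 1 (System over $\mathcal F$).** A system with $m$ unknown factors is a family of factored MDPs indexed by $M=(M_1,\dots,M_m)\in\mathcal F^m$. The factors of the next state are independent given $(s,a)$. For $j\le m$, factor $j$ has law $M_j(z_j(s,a))$, where $z_j$ is a known map into $\mathcal X\cup\{\bot\}$. The reward function and the laws of any further factors are known.

In [1], $z_j$ reads the variables in the scope of factor $j$. An unknown, individually observed reward component with finitely many values can be treated as one more unknown factor.

**Definition 2 (Learning time).** Let

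$$\mathcal R(\mathcal F,m,\tau,L)=\sup_{\text{systems}}\ \inf_\pi\ \max_{M^*\in\mathcal F^m}\mathbb E[\mathrm{Regret}(L,\pi,M^*)],$$

where the supremum is over systems with $m$ unknown factors and horizon $\tau$. The learning time $L^*(\mathcal F,m,\tau)$ is the least $L\ge1$ with $\mathcal R(\mathcal F,m,\tau,L)\le L/2$.

**Definition 3 (Staged dimension).** An $m$-stage sequence of length $d$ at scale $\eta>0$ consists of a center $g\in\mathcal F$, pairs $(x_i,f_i)\in\mathcal X\times\mathcal F$, and stages $b(i)\in\{1,\dots,m\}$, such that for each $i=1,\dots,d$,

$$h^2\big(f_i(x_i),g(x_i)\big)>\eta^2,\qquad \sum_{l\ne i:\ b(l)\le b(i)}h^2\big(f_i(x_l),g(x_l)\big)\le\frac{\eta^2}{4}.$$

Let $\dim_m(\mathcal F,\epsilon)$ be the greatest length at any scale $\eta\ge\epsilon$, and $\dim_m(\mathcal F)$ the greatest length at any scale. We write $\dim_\infty$ when the number of stages is unrestricted.

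Thus $f_i$ differs from $g$ at its own input, but is hard to detect at the other inputs of its own and earlier stages. One stage gives the star number. Unrestricted stages give the eluder dimension in its centered form [12, 13].

## 4 Results

Our first result bounds the regret of posterior sampling for reinforcement learning (PSRL). Put

$$\ell=1+\lfloor\log_2(m\tau)\rfloor,\qquad \beta=\log(m|\mathcal F|).$$

**Theorem 1 (Expected regret for PSRL).** Consider any system over $\mathcal F$ with $m$ unknown factors, and let $d\ge\max\{1,\dim_m(\mathcal F,T^{-1/2})\}$. If $M^*$ has any distribution $\phi$ on $\mathcal F^m$, then PSRL with prior $\phi$ satisfies

$$\mathbb E[\mathrm{Regret}(L,\pi^{\rm PS},M^*)]\le 200\,\ell\log(eL)\sqrt{m\,d\,\beta\,L}.$$

The same quantity bounds $\mathcal R(\mathcal F,m,\tau,L)$.

The coefficient $m\dim_m$ is necessary for every class.

**Theorem 2 (Lower bound for every class).** Suppose $\mathcal F$ has an $m$-stage sequence of length $d\ge1$ at scale $\eta$, and let $\tau\ge Cmd\,\eta^{-2}\log(2md)$. There are a system with $m$ unknown factors, horizon $\tau$ and a single initial state, and a prior, under which every algorithm satisfies

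$$\mathbb E[\mathrm{Regret}(L,\pi,M^*)]\ge\tfrac34L\qquad\text{for all }L\le\frac{c\,md}{\log(2md)}.$$

Let $\gamma$ be the least nonzero value of $h(f(x),f'(x))$ over $f,f'\in\mathcal F$ and $x\in\mathcal X$.

**Corollary 1 (Characterization of the learning time).** Let $d=\dim_m(\mathcal F)$. For every $\tau\ge Cmd\,\gamma^{-2}\log(2md)$,

$$\frac{c\,m\,d}{\log(2md)}\ \le\ L^*(\mathcal F,m,\tau)\ \le\ C\,m\,d\,\log(m|\mathcal F|)\log^2(2m\tau).$$

The upper bound holds for all $\tau$.

For deterministic mechanisms and many factors, the logarithms disappear and the constant is exact. In this case $\dim_\infty$ is the combinatorial eluder dimension [13].

**Theorem 3 (The eluder dimension is the limiting regret per factor).** If $\mathcal F$ is deterministic and $d=\dim_\infty(\mathcal F)$, then

$$\Big(1-2\sqrt{d/m}\Big)\,md\ \le\ \sup_{\tau,L}\mathcal R(\mathcal F,m,\tau,L)\ \le\ md .$$

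In particular, the minimax regret divided by $m$ converges to $d$.

For a simple summary, consider a sequence of classes $\mathcal F_n$ for which $\log|\mathcal F_n|$ and $\log(1/\gamma_n)$ are polynomially bounded in $n$. Call $\alpha$ *admissible* if

$$L^*(\mathcal F_n,m,\tau)\le m^\alpha\,\mathrm{poly}(n,\log m,\log\tau)\qquad\text{for all }n,m,\tau.$$

**Corollary 2 (There are exactly three regimes).**

1. If $\dim_\infty(\mathcal F_n)$ is polynomially bounded, the least admissible exponent is $1$.
2. If $\dim_1(\mathcal F_n)$ is polynomially bounded and $\dim_\infty(\mathcal F_n)$ is not, the least admissible exponent is $2$.
3. If $\dim_1(\mathcal F_n)$ is not polynomially bounded, no exponent is admissible.

The corollaries are derived in Appendix B. The machines with unknown capacities lie in the second regime. One such machine can be learned in $O(n\log^2(2\tau))$ episodes in every system. Yet $m\le2^n$ of them can require $\Omega(m^2/\log(2m))$ episodes, although only about $mn$ bits are unknown. PSRL needs $O(m^2n\log^2(2m\tau))$ episodes, while bounds through the eluder dimension are exponential in $n$.

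The minimax bound in Theorem 1 extends to infinite classes by discretization. Take a finite subclass that approximates each mechanism within total variation $1/(mTL)$ at every input. The laws of whole runs then differ by at most $1/L$, so the regret changes by at most $2$.

## 5 The staged dimension

Each stage of a sequence is itself a one-stage sequence, and stages can always be split. The inputs in a sequence are distinct, as are the mechanisms. Hence

$$\max\{\dim_1,\ m\wedge\dim_\infty\}\le\dim_m\le\min\{m\dim_1,\ \dim_\infty\},\qquad \dim_\infty\le|\mathcal X|\wedge|\mathcal F|.\tag{1}$$

The usual definitions of star number and eluder dimension have $\eta^2$ where Definition 3 has $\eta^2/4$. This changes the dimension by a factor of at most $16$. To see this, retain each index with probability $1/8$. By Markov's inequality, a retained index then meets the stricter condition with probability at least $1/2$.

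In the last three examples below, all nonzero distances are equal. The sets on which the mechanisms of one stage disagree with the center must then be pairwise incomparable under inclusion.

**Tables.** Suppose each row ranges freely over a common set of at least two distributions. Changing one row at a time gives $\dim_m=|\mathcal X|$ for all $m$. So the dependence of the dimension on $m$ is invisible in the setting of [1].

**Thresholds.** Fix distributions $p\ne q$ and let $\mathcal X=\{1,\dots,N\}$. For $i=1,\dots,N+1$, let $f_i(x)=p$ if $x<i$ and $f_i(x)=q$ otherwise. The pairs $(i,f_i)$ with center $f_{N+1}$ give $\dim_\infty=N$. For any center the disagreement sets form two chains, so $\dim_1\le2$. By (1), $m\wedge N\le\dim_m\le 2m\wedge N$.

**Disjunctions.** Let $\mathcal F$ consist of the ORs of subsets of $n\ge2$ bits, and take the OR of all bits as center. For each set $A$ of size $\lfloor n/2\rfloor$, pair the input $\mathbf 1_A$ with the OR over the complement of $A$. This gives $\dim_1\ge\binom n{\lfloor n/2\rfloor}$, which is the third regime.

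**Intermediate growth.** The endpoints $\dim_1$ and $\dim_\infty$ do not determine $\dim_m$. Partition $\mathcal X$ into layers of sizes $n_1\ge n_2\ge\cdots$. Let $\mathcal F$ contain the zero function and, for each $x$, the indicator of $x$ together with all later layers. Taking the layers as stages gives $\dim_m\ge n_1+\dots+n_m$. Incomparability confines the nonzero mechanisms of a stage to the center's layer and one layer on each side of it. Therefore $\dim_m\le3(n_1+\dots+n_m)+1$.

## 6 Algorithms

We use PSRL [15, 16] without modification. It does not need to know $\dim_m$, and its prior may correlate the factors.

> **Algorithm 1 (PSRL).** In episode $k$, draw $M^k\sim\phi(\cdot\mid H_k)$, follow $\mu_k=\mu^{M^k}$, and record the trajectory $\xi_k$.

For deterministic classes we also use the noiseless counterpart of UCRL-Factored [1].

> **Algorithm 2 (Optimism).** In episode $k$, choose a model $M^k$ of greatest optimal value among those consistent with all observations, and follow $\mu^{M^k}$.

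Optimism can pay the full eluder dimension per factor even when $m$ is small. The upper bound below is the familiar counting argument [9, 17].

**Proposition 1 (Regret of optimism).** Let $\mathcal F$ be deterministic and $d=\dim_\infty(\mathcal F)$. Algorithm 2 has expected regret at most $md$ in every system. For every $m$, there is a system in which its regret is at least $md/2$.

*Proof.* By optimism, $\Delta_k\le V^{M^k}_{\mu_k}-V^{M^*}_{\mu_k}$. This is at most the probability that some factor $j$ receives an input $x$ with $M^k_j(x)\ne M^*_j(x)$ during the episode. Whenever that happens, append one such pair $(x,M^k_j)$ to a list for factor $j$. Later models agree with $M_j^*$ at $x$, so each list is an eluder sequence centered at $M_j^*$. Hence at most $md$ pairs are ever appended.

For the lower bound, take an eluder sequence $(x_i,f_i)_{i\le d}$ with center $g$. Offer a safe action with reward $1/2$. Also offer actions $(j,i)$, which run factor $j$ on $x_i$ and pay $1-i/(4d)$ if the output is $f_i(x_i)$, and zero otherwise. Let every factor have mechanism $g$. Then $f_i$ remains consistent for factor $j$ until $j$ has been run on some $x_l$ with $l\ge i$. Algorithm 2 therefore plays all $md$ risky actions in order of $i$, and loses $1/2$ each time. ∎

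## 7 Analysis

We now prove Theorem 1. For a mechanism $f$, a model $M$ and a trajectory $\xi$, define the discrepancies from the truth

$$D_j(f,\xi)=\sum_{i=1}^\tau h^2\big(f(z_j(s_i,a_i)),\,M^*_j(z_j(s_i,a_i))\big),\qquad D(M,\xi)=\sum_{j=1}^mD_j(M_j,\xi).$$

We first bound regret by $D(M^k,\xi_k)$, the discrepancy of a sample on its own trajectory. We then show that a sample has small discrepancy on other trajectories drawn at the same time or earlier. If the first quantity were often large, repeated sampling at $m$ different times would produce an $m$-stage sequence that is too long.

### 7.1 Factorization decomposition

The following lemma takes the place of the $L_1$ decomposition in [1]. Inequalities of this kind are classical for Hellinger processes [18]. Appendix A gives a proof.

**Lemma 1 (Local and global deviations).** Let $P$ and $Q$ be laws of a finite sequence of finite-valued variables, with conditional laws $p_i$ and $q_i$ given the past. Let $D=\sum_ih^2(p_i,q_i)$, evaluated along the realized sequence. Then:

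- (a) $\mathrm{TV}(P,Q)\le10\,\mathbb E_Q\sqrt{1\wedge D}$;
- (b) $\mathbb E_Q[1\wedge D]\le6\,h^2(P,Q)$;
- (c) $\mathbb E_Q\big[\sqrt{P/Q}\;e^{D/2}\big]\le1$.

We apply this to trajectories by revealing the factors one at a time. Known factors contribute zero to $D$. Given $H_k$, the models $M^k$ and $M^*$ are independent and identically distributed. Consequently

$$\mathbb E\Delta_k=\mathbb E\big[V^{M^k}_{\mu_k}-V^{M^*}_{\mu_k}\big]\le10\,\mathbb E\sqrt{1\wedge D(M^k,\xi_k)}.\tag{2}$$

### 7.2 Concentration guarantees for posterior samples

The first guarantee compares two samples drawn at the same time. It uses the information accounting of Russo and Van Roy [19].

**Lemma 2 (Discrepancy on a concurrent trajectory).** Let $\hat M^k$ be a further independent draw from $\phi(\cdot\mid H_k)$. Then

$$\sum_{k=1}^L\mathbb E\big[1\wedge D(\hat M^k,\xi_k)\big]\le12\,m\beta .$$

*Proof.* Condition on $H_k$ and $M^k$. Let $P_M$ be the trajectory law of $\mu_k$ in $M$, and let $\bar P$ be its posterior mean. Independent, identically distributed vectors satisfy $\mathbb E\|U-U'\|^2\le2\,\mathbb E\|U-u\|^2$ for every fixed $u$. By Lemma 1(b), the conditional expectation of the $k$th term is therefore at most

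$$6\,\mathbb E\,h^2(P_{\hat M^k},P_{M^*})\le12\,\mathbb E\,h^2(P_{M^*},\bar P)\le12\,\mathbb E\,\mathrm{KL}(P_{M^*}\|\bar P).$$

Averaging gives $12\,I(M^*;\xi_k\mid H_k,M^k)$. By the chain rule, these mutual informations sum to at most $\log|\mathcal F^m|\le m\beta$. ∎

The second guarantee looks backward. It treats one factor at a time, which saves a factor of $m$. Let $\nu_k$ be the conditional law of $(M^k,\xi_k)$ given $(M^*,H_k)$. Writing $\xi\sim\nu_l$ for a draw from the trajectory marginal, set

$$\bar D_k(j,f)=\sum_{l<k}\mathbb E_{\xi\sim\nu_l}\big[1\wedge D_j(f,\xi)\big].$$

**Lemma 3 (Discrepancy on earlier trajectories).** For every $k$,

$$\mathbb E\max_j\bar D_k(j,M^k_j)\le8\beta.$$

*Proof.* We use the standard likelihood-ratio argument [20]. Let $\lambda_j(f)$ be the log-likelihood, under $f$, of the outputs of factor $j$ before episode $k$. Let $G(j,f)=\sum_{l<k}D_j(f,\xi_l)$. For each $(j,f)$ define

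$$U_1=\lambda_j(f)-\lambda_j(M_j^*),\qquad U_2=\tfrac12U_1+\tfrac12G(j,f),\qquad U_3=\tfrac12\bar D_k(j,f)-G(j,f).$$

Given $M^*$, each satisfies $\mathbb Ee^{U_i}\le1$. For $U_1$ this holds because $e^{U_1}$ is a likelihood ratio. For $U_2$ it is Lemma 1(c). For $U_3$ it follows episode by episode from $e^{-u}\le1-\frac12(1\wedge u)$. By Jensen's inequality, each $U_i^*=\max_{j,f}U_i$ has mean at most $\beta$.

Put $K(M)=\max_{j,f}\{\lambda_j(f)-\lambda_j(M_j)\}$. This depends only on $M$ and $H_k$, so

$$\mathbb EK(M^k)=\mathbb EK(M^*)=\mathbb EU_1^*\le\beta.$$

At $f=M^k_j$, the log-likelihood is almost surely finite and $-U_1\le K(M^k)$. Since $\bar D_k=2U_3+4U_2-2U_1$, we obtain

$$\max_j\bar D_k(j,M^k_j)\le2U_3^*+4U_2^*+2K(M^k).$$

Taking expectations completes the proof. ∎

### 7.3 Regret bounds

The next lemma is the main step. Define

$$p(t)=\frac1L\sum_{k=1}^L\mathbb P\big(D(M^k,\xi_k)>t^2\big).$$

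**Lemma 4 (Bounding the frequency of large discrepancies).** Suppose $m$ divides $L$. For every $t\in(0,1]$ and every integer $r\ge1$,

$$p(t)\le\frac{\ell}{r}\,\dim_m\!\Big(\mathcal F,\frac t{\sqrt{\ell m\tau}}\Big)+\frac{80\,\ell\,r\,m\beta}{L\,t^2}.$$

*Proof.* **Sampling $m$ stages.** Condition on $M^*$ and the whole run of PSRL, so that $\nu_1,\dots,\nu_L$ are fixed. Split the episodes into $m$ consecutive intervals of equal length. Independently for each $b\le m$, choose $k_b$ uniformly from interval $b$ and draw $r$ independent pairs from $\nu_{k_b}$. These pairs form stage $b$.

Denote the $rm$ pairs by $(\tilde M^v,\tilde\xi^v)$. Call $v$ *large* if $D(\tilde M^v,\tilde\xi^v)>t^2$. The unconditional expected number of large pairs is $rm\,p(t)$.

**Choosing one input from each large pair.** Sort the $m\tau$ terms of $D(\tilde M^v,\tilde\xi^v)$ as $e_1\ge e_2\ge\cdots$. Their sum is at most $\sum_w we_w$, where $w$ ranges over the $\ell$ powers of two not exceeding $m\tau$. So for large $v$, some such $w$ satisfies

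$$e_w>\eta_w^2:=\frac{t^2}{\ell w}.$$

Let $w(v)$ be the least one. Independently for each large $v$, mark one of its $w(v)$ greatest terms uniformly at random. Let $j(v)$ and $x(v)$ be the factor and input of the marked term. Divide the large pairs into at most $\ell m$ groups according to $(w(v),j(v))$.

For $v$ in group $(w,j)$, let

$$C_v=\sum_{v'}h^2\big(\tilde M^v_j(x(v')),\,M^*_j(x(v'))\big),$$

where $v'$ ranges over the other members of that group in the same or an earlier stage. Discard $v$ if $C_v>\eta_w^2/4$.

In each group, the surviving pairs $(x(v),\tilde M_j^v)$ form an $m$-stage sequence with center $M_j^*$, at scale $\eta_w\ge t/\sqrt{\ell m\tau}$. Hence there are at most $\ell m\dim_m(\mathcal F,t/\sqrt{\ell m\tau})$ survivors in total.

**Counting the discarded pairs.** Define

$$X_v=\sum_{\substack{v'\ne v\\ \text{same stage}}}1\wedge D(\tilde M^v,\tilde\xi^{v'}),\qquad Y_v=\sum_{v'\text{ in earlier stages}}1\wedge D_{j(v)}(\tilde M^v_{j(v)},\tilde\xi^{v'}),$$

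with $Y_v=0$ if $v$ is not large. By Lemma 2, the average of $\mathbb EX_v$ over $v$ is at most $12rm\beta/L$.

For $v$ in stage $b$, condition on $M^*$, the run, $k_b$, the pair $v$ and its mark. The earlier stages keep their original laws, and each of their possible episodes precedes $k_b$ and is selected with probability $m/L$. So the conditional mean of $Y_v$ is at most $(rm/L)\max_j\bar D_{k_b}(j,\tilde M_j^v)$. Given $k_b=k$, the triple $(M^*,H_k,\tilde M^v)$ has the law of $(M^*,H_k,M^k)$. Lemma 3 therefore gives $\mathbb EY_v\le8rm\beta/L$.

Now condition on $M^*$, all the pairs, and the mark of a large $v$ in group $(w,j)$. Any other pair that can enter this group has its mark uniform over $w$ terms. Its expected contribution to $C_v$ is thus at most $D_j(\tilde M^v_j,\tilde\xi^{v'})/w$.

If $X_v+Y_v<1$, none of the terms in $X_v$ or $Y_v$ is truncated. The conditional mean of $C_v$ is then at most $(X_v+Y_v)/w$. By Markov's inequality, $v$ is discarded with probability at most $4\ell(X_v+Y_v)/t^2$. If $X_v+Y_v\ge1$, this bound exceeds one and holds trivially.

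Adding survivors and discarded pairs gives

$$rm\,p(t)\le\ell m\dim_m\!\Big(\mathcal F,\frac t{\sqrt{\ell m\tau}}\Big)+rm\cdot\frac{4\ell}{t^2}\cdot\frac{20\,rm\beta}{L}.\qquad∎$$

*Proof of Theorem 1.* If $L<m$, the claimed bound exceeds $L$. Otherwise round $L$ up to a multiple $L'\le2L$ of $m$, which cannot decrease regret. Define $p$ using $L'$ episodes, and set

$$\theta=\ell\sqrt{80\,md\beta/L'}.$$

If $\theta\ge1$, the claimed bound again exceeds $L$, so assume $\theta<1$.

For $t\in[\theta,1]$ we have $t/\sqrt{\ell m\tau}\ge T^{-1/2}$. Lemma 4 with $r=\lceil\ell dt/\theta\rceil$ gives

$$p(t)\le\frac{\ell d}r+\frac{r\theta^2}{\ell d\,t^2}\le\frac{3\theta}t .$$

Summing (2) over episodes, we find

$$\mathbb E[\mathrm{Regret}(L',\pi^{\rm PS},M^*)]\le10L'\int_0^1p(t)\,dt\le10L'\theta\big(1+3\log(1/\theta)\big).\tag{3}$$

The first claim follows from $L'\theta\le\ell\sqrt{160\,md\beta L}$ and $1/\theta\le\sqrt L$.

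For a fixed system and number of episodes, there are finitely many models and finitely many deterministic algorithms. Since (3) holds for every prior, the minimax theorem gives a randomized algorithm that meets it for every $M^*$. ∎

## 8 Lower bounds

Both constructions adapt the familiar combination lock. Here each digit of the combination specifies which factor carries an unusual mechanism. The inputs of a stage become reachable only after the agent supplies the digits for all earlier stages. The same factors must therefore be searched again at every stage.

### 8.1 Proof of Theorem 2

Fix $\epsilon=10^{-5}$. By taking $c$ small, we may assume $1\le L\le md$.

**Preparing the sequence.** Write $e_{il}=h^2(f_i(x_l),g(x_l))$. Summing the second condition of Definition 3 over $i$ shows that at least half of the indices $l$ satisfy

$$\sum_{i\ne l:\ b(i)\ge b(l)}e_{il}\le\eta^2/2.\tag{4}$$

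Keep only these indices. Then keep the $\lceil m/2\rceil$ largest stages, in their original order, and drop any that are empty. This leaves stages $\mathcal I_1,\dots,\mathcal I_B$ of sizes $d_b$, with

$$d':=\sum_bd_b\ge d/4,\qquad B\le m\wedge d,\qquad m-B+1\ge m/2.$$

Any two of the mechanisms $g,f_i$ are more than $\eta/2$ apart at some retained input. Indeed, if $l\ne i$ and $b(l)\le b(i)$, then at $x_l$ the mechanism $f_l$ is more than $\eta$ from $g$, while $f_i$ is within $\eta/2$ of $g$.

**The prior.** Choose distinct factors $J_1,\dots,J_B$ uniformly at random, and choose each $I_b\in\mathcal I_b$ uniformly and independently. Give factor $J_b$ the mechanism $f_{I_b}$, and give all other factors $g$. Call $((J_b,I_b))_{b\le B}$ the *key*.

**The system.** Let $n=\lceil8\eta^{-2}\log(2m^2d^2/\epsilon)\rceil$. The *test* of a pair $(j,i)$ has two parts.

1. *Screening.* Run factor $j$ on $x_i$ a total of $n$ times. Reject unless $f_i$ has strictly greater likelihood than $g$.
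2. *Confirmation.* Run factor $j$ a further $n$ times on each retained input. Accept if and only if, on these data, $f_i$ has strictly greatest likelihood among $g$ and the retained mechanisms.

The agent's first action is a *guess* $((j_b,i_b))_{b\le B}$, with $i_b\in\mathcal I_b$. Later actions are ignored. A known deterministic controller tests the entries in order and stops at the first rejection. It pays $1$ if every entry is accepted. Factors are switched off whenever they are not being run. Two steps per run suffice, so this fits within the stated horizon.

Say that a test of $(j,i)$ *errs* if it decides wrongly whether factor $j$ has mechanism $f_i$, or if a factor with mechanism $g$ passes screening. Apply Markov's inequality to the square root of the likelihood ratio. In each relevant comparison, a given false mechanism matches or beats the true one with probability at most $e^{-n\eta^2/8}$. A test therefore errs with probability at most $(d+1)e^{-n\eta^2/8}$.

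There are at most $m^2d$ tests in a run. So, for any assignment of these mechanisms to the factors, the probability that some test errs is at most $\epsilon$. In particular, the optimal value is at least $1-\epsilon$.

It suffices to consider deterministic algorithms. We show that they are unlikely ever to guess the key.

**Charging for information.** For an index $l$ in stage $b$ or earlier, put

$$c_b(l)=\sum_{i\in\mathcal I_b}1\wedge ne_{il}.$$

Then $c_b(l)\ge1$ when $l\in\mathcal I_b$. Moreover, (4) gives

$$\sum_{b\ge b(l)}c_b(l)\le\Lambda:=1+n\eta^2/2=O(\log(2md)).$$

The *$b$-probe* of a guess is its first wrong entry among positions $1,\dots,b-1$, or its entry $b$ if there is none. If the $b$-probe is $(j,l)$, the guess charges $c_b(l)$ to stage $b$. This charge does not depend on entry $b$ of the key.

Let $W_b$ be the total charge to stage $b$, up to and including the first guess whose first $b$ entries are all correct. If there is no such guess, use all $L$ episodes.

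A guess whose first wrong entry is at position $b_0$ has the same probe for all $b\ge b_0$. It charges these stages at most $\Lambda$ in total. Every other charge counted in some $W_b$ comes from the first guess that is correct through position $b$, so it occurs at most once per stage. Hence

$$\sum_bW_b\le\Lambda(L+B).\tag{5}$$

**A stage is rarely passed cheaply.** Let $E_b$ be the event that some guess is correct through position $b$ and $W_b\le\epsilon md_b$. We claim that

$$\mathbb P(E_b)\le2\epsilon+10\sqrt{3\epsilon}<0.06.\tag{6}$$

Condition on the other entries of the key, and call the factors they do not use *candidates*. Then $(J_b,I_b)$ is uniform over the pairs $(j,i)$ with $j$ a candidate and $i\in\mathcal I_b$. There are at least $md_b/2$ such pairs.

Stop the run just before the first episode whose guess would bring the cumulative charge to stage $b$ above $\epsilon md_b$, or after $L$ episodes if there is none. This rule does not involve $(J_b,I_b)$. Let $P_{ji}$ be the law of the stopped run when $(J_b,I_b)=(j,i)$. Let $Q$ be its law when every candidate has mechanism $g$.

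Let $G_{ji}$ be the event that some guess in the stopped run is correct through position $b-1$ and has $(j,i)$ in position $b$. When $(J_b,I_b)=(j,i)$, the event $E_b$ implies $G_{ji}$. Each such guess is charged at least one, so at most $\epsilon md_b$ of the events $G_{ji}$ occur together. The average of $Q(G_{ji})$ over $(j,i)$ is therefore at most $2\epsilon$.

Suppose the run has law $Q$ and no test errs. In each episode, the entries before the $b$-probe concern non-candidates and are accepted, and the probe itself is rejected. If the probe $(j,l)$ concerns a candidate, it is rejected at screening, after $n$ runs on $x_l$. Thus the sum $D_{ji}$ in Lemma 1, for the laws $P_{ji}$ and $Q$, equals the sum of $ne_{il}$ over the $b$-probes $(j,l)$ on factor $j$. It follows that

$$\sum_{j,i}1\wedge D_{ji}\le\sum_{b\text{-probes }(j,l)}c_b(l)\le\epsilon md_b.$$

Allowing for test errors, the average of $\mathbb E_Q[1\wedge D_{ji}]$ is at most $3\epsilon$. By Lemma 1(a) and Jensen's inequality, the average of $P_{ji}(G_{ji})$ is at most $2\epsilon+10\sqrt{3\epsilon}$. This proves (6).

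**Completing the proof.** For sufficiently small $c$,

$$\Lambda(L+B)\le\epsilon md/8\le\epsilon md'/2.$$

For the term $\Lambda L$, this uses the assumed bound on $L$. For $\Lambda B$, it uses $B\le\sqrt{md}$ and the fact that $L\ge1$ forces $md\ge(\log2)/c$.

By (5), the stages with $W_b>\epsilon md_b$ then have total size at most $d'/2$. If the key is ever guessed, we must therefore have $\sum_bd_b\mathbf 1\{E_b\}\ge d'/2$. By (6) and Markov's inequality, this has probability at most $0.12$.

The agent earns nothing unless it guesses the key or a test errs. Its expected regret is thus at least $(1-\epsilon)L-(0.12+\epsilon)L\ge3L/4$. ∎

### 8.2 Proof of Theorem 3

The upper bound is Proposition 1. For the lower bound we may assume $m\ge d$. Put $r=\lfloor\sqrt{m/d}\rfloor$, and take an eluder sequence $(x_i,f_i)_{i\le d}$ with center $g$. Assign each $f_i$ to exactly $r$ factors, uniformly at random, and assign $g$ to the rest.

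A guess lists $dr$ distinct factors, with $r$ of them at each of the levels $1,\dots,d$. The controller checks them in order. At level $i$ it runs the listed factor on $x_i$ and requires the output $f_i(x_i)$. It stops at the first failure and pays $1$ if there is none. The optimal value is $1$.

Only $f_1,\dots,f_i$ can pass at level $i$. By induction, a guess reaches level $i$ only after listing all the factors with mechanisms $f_1,\dots,f_{i-1}$. Any factor then checked at level $i$ returns $f_i(x_i)$ if its mechanism is $f_i$, and $g(x_i)$ otherwise.

Take $L=md$, and extend the algorithm beyond episode $L$ so that it eventually succeeds. Condition on the locations of $f_1,\dots,f_{i-1}$. This determines all outputs at lower levels, and no higher level is reached until level $i$ has been cleared. Up to that time, the agent is searching for a uniformly random $r$-subset of $m-(i-1)r$ factors, one membership test at a time.

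Let $N_i$ count the distinct nonmembers checked at level $i$ before all $r$ members have been checked. This is sampling without replacement, so

$$\mathbb EN_i=(m-ir)\,\frac r{r+1}.$$

Each of these failed checks ends a different episode without reward. If the agent succeeds within $L$ episodes, it has failed at least $\sum_iN_i$ times. Otherwise it has failed $L\ge\sum_iN_i$ times. Its expected regret is therefore at least

$$d\,(m-dr)\frac r{r+1}\ge md\Big(1-2\sqrt{d/m}\Big).\qquad∎$$

## 9 Conclusion

The worst-case cost of $m$ unknown factors is governed by $m\dim_m(\mathcal F)$, and PSRL attains it without being told the dimension. The eluder dimension, introduced to analyze optimism, is the price per factor that every algorithm must pay in sufficiently large systems.

Several limitations remain. First, the general bounds differ by $\log|\mathcal F|$. For tables this is about the number of parameters in one factor, and the specialized bounds [1, 3, 4] depend more favorably on table size. Second, the lower bound uses long episodes and matches the upper bound at constant accuracy. We have not determined the learning time at short horizons, or the regret at every later time. Third, we take the worst case over connections, and particular systems can be much easier. Finally, the minimax algorithm in Theorem 1 comes from duality and has no computational guarantee.

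## Appendix A. Local and global deviations

We prove Lemma 1. All expectations are under $Q$. Let the sequence be $Y_1,\dots,Y_n$, and write

$$h_i=h(p_i,q_i),\qquad Z_i=\prod_{l\le i}\sqrt{p_l(Y_l)/q_l(Y_l)},\qquad Z_0=1.$$

The quantity $h_i$ is determined by $Y_1,\dots,Y_{i-1}$, and

$$\mathbb E[Z_i\mid Y_{<i}]=Z_{i-1}(1-h_i^2/2),\qquad\mathbb E[Z_i^2\mid Y_{<i}]\le Z_{i-1}^2.$$

Part (c) follows because $(1-u)e^u\le1$.

For (b), note that $2(1-\mathbb EZ_n)=h^2(P,Q)$. Hence $\mathbb E(1-Z_n)^2\le h^2(P,Q)$, and by (c),

$$\mathbb E[Z_nD]\le2\,\mathbb E[Z_n(e^{D/2}-1)]\le h^2(P,Q).$$

Considering the cases $Z_n\ge1/2$ and $Z_n<1/2$ shows that $1\wedge D\le2Z_nD+4(1-Z_n)^2$. This proves (b).

For (a), fix $t\in(0,1)$. Let $\sigma$ be the first $i\ge0$ for which $i=n$, or $|1-Z_i|>t$, or $h_1^2+\dots+h_{i+1}^2>t^2$. This is a stopping time, and $Z_{i-1}\le2$ for $1\le i\le\sigma$. Therefore

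$$\mathbb E(1-Z_\sigma)^2\le2(1-\mathbb EZ_\sigma)=\mathbb E\sum_{i\le\sigma}Z_{i-1}h_i^2\le2\,\mathbb E[D\wedge t^2].$$

If $1-Z_n>t$ and $D\le t^2$, then $|1-Z_\sigma|>t$. So

$$Q(1-Z_n>t)\le Q(D>t^2)+2\,\mathbb E[1\wedge(D/t^2)].$$

Integrate over $t\in(0,1)$, using $\int_0^11\wedge(D/t^2)\,dt\le2\sqrt{1\wedge D}$. This gives $\mathbb E(1-Z_n)_+\le5\,\mathbb E\sqrt{1\wedge D}$. Finally,

$$\mathrm{TV}(P,Q)=\mathbb E(1-Z_n^2)_+\le2\,\mathbb E(1-Z_n)_+.\qquad∎$$

## Appendix B. Clean bounds on the learning time

*Proof of Corollary 1.* Since $|\mathcal F|\ge2$, we have $d\ge1$. Choose the least multiple $L$ of $m$ for which $\theta\le10^{-3}$. Then $L\le C\ell^2md\beta$, and the right side of (3) is below $L/2$. The minimax form of (3) gives the upper bound.

In a sequence at scale $\eta<\gamma/2$, the sums in Definition 3 vanish and the diagonal distances are at least $\gamma$. Such a sequence is also valid at scale $\gamma/2$. We can therefore apply Theorem 2 with length $d$ and some $\eta\ge\gamma/2$, which gives the lower bound. ∎

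*Proof of Corollary 2.* By (1) and Corollary 1, the exponent $1$ is admissible in the first case and $2$ is admissible in the second.

For the lower bounds, use the least horizon allowed by Corollary 1. Since $\dim_m\le|\mathcal F_n|$, its logarithm is polynomially bounded in $n$ and $\log m$.

Fixing $n$ and letting $m\to\infty$ shows that no $\alpha<1$ is admissible.

Suppose some $\alpha<2$ is admissible, and take $m=\dim_\infty(\mathcal F_n)$. Then $\dim_m(\mathcal F_n)=m$ and $\log m\le\log|\mathcal F_n|$. Corollary 1 gives $m^{2-\alpha}\le\mathrm{poly}(n)$, so $\dim_\infty(\mathcal F_n)$ is polynomially bounded.

Finally, if any exponent is admissible, taking $m=1$ shows that $\dim_1(\mathcal F_n)$ is polynomially bounded. ∎
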